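# Euclidean Spanners from Gaussian Overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Har-Peled, Indyk, and Sidiropoulos [HIS13] states that for any $c>1$, any $n$ points in Euclidean space, of any dimension, have a spanner with dilation $O(c)$ and $O(n^{1+1/c^2}\log n\log c)$ edges.

We give a short, self-contained proof, which also saves the factor $\log c$. It replaces locality-sensitive hashing by a one-dimensional Gaussian integral, and the hierarchy of nets by a halving argument. One additional lemma reduces the size to $O(n^{1+1/c^2})$, and so gives spanners with $O(n)$ edges and dilation $O(\sqrt{\log n})$. Finally, we reprove the $n^{1+\Omega(1/c^2)}$ lower bound for 2-hop spanners of the Euclidean hypercube by direct counting.

## 1 Introduction

Let $(X,\rho)$ be a metric space with $n\ge2$ points, and let $G$ be a graph on $X$ in which each edge $\{x,y\}$ has length $\rho(x,y)$. We call $G$ a *$t$-spanner*, or a spanner with *dilation* $t$, if any two points $x,y$ are joined by a path of length at most $t\rho(x,y)$. It is a *2-hop* spanner if these paths can be chosen to have at most two edges. We write $\rho_G$ for the distance in $G$, and $\Delta$ for the *spread* of $X$, which is its diameter divided by its minimum distance. Logarithmic factors in size bounds are understood to be at least 1.

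General metrics have $(2k-1)$-spanners with $O(n^{1+1/k})$ edges for every integer $k\geq1$ [ADD⁺93]. Har-Peled, Indyk, and Sidiropoulos [HIS13] showed that Euclidean metrics do better in every dimension. They obtained dilation $O(c)$ with $O(n^{1+1/c^2}\log n\log c)$ edges, and a 2-hop version with $\log\Delta$ in place of $\log c$. Their proof has two parts. A single distance scale is handled by the locality-sensitive hashing (LSH) scheme of Andoni and Indyk [AI06], whose analysis involves random projections, ball carving, and estimates for spherical caps. The scales are then combined by charging edges to a tree of nets.

Filtser and Neiman [FN22] shortened the charging argument and also bounded the weight of the spanner. Their Euclidean result has the same size bound, and again rests on [AI06]. Recently, Krauthgamer and Petruschka [KP26] showed how to prune a hierarchy of nets to total size $O(n)$. They also gave a simpler proof of the 2-hop lower bound of [HIS13], by reducing it to the LSH lower bound of Motwani *et al.* [MNP07].

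**Our results.** Section 2 proves all the upper bounds of [HIS13] without using any outside theorem. For every $c\ge1$, every $n$-point Euclidean metric has

- a $140c$-spanner with $O(n^{1+1/c^2}\log n)$ edges (Theorem 2.2), and
- a 2-hop $14c$-spanner with $O(n^{1+1/c^2}\log n\log\Delta)$ edges (Theorem 2.1).

The bounds for dilation $O(\sqrt{\log n})$ are the case $c=\sqrt{\log_2n}$. As in [HIS13], the theorems assert existence, and we make no claim about running time.

The remaining sections are not needed for this proof. Section 3 improves the first bound to $10n^{1+1/c^2}$ edges, with dilation $780c$. In particular, dilation $O(\sqrt{\log n})$ is possible with $20n$ edges, compared with $O(n\log n\log\log n)$ in [HIS13, FN22]. We are not aware of an earlier proof of this linear bound. Section 4 shows that a 2-hop $c$-spanner of $(\{0,1\}^d,\ell_2)$ has at least $n^{1+1/(16c^2)}/8$ edges, where $n=2^d$.

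**Our techniques.** We associate with each point the region under a Gaussian density centered at it. The overlap of two such regions decays like $e^{-\Theta(r^2)}$ in the distance $r$ between the centers, whatever the dimension. This is the source of the exponent $1/c^2$. We sample locations from the union of the regions, and for each sample we put a star on the points whose regions contain it. To combine the scales, we delete at each scale at least half of the points that took part in it.

Several of these ingredients have precedents. Putting stars on random clusters, scale by scale, is the plan of [HIS13]. The overlap formula is the textbook formula for the total variation distance between two Gaussians. Sampling under the graphs of densities is the idea of correlated sampling [Bro97, KT02, Hol07], which was used for rounding in [BHH⁺08, KORW08]. Our clusters can be viewed as a smooth version of the balls in [CCG⁺98, AI06], used as filters in the sense of [BDGL16, Chr17]. Discarding collisions with far points by a union bound appears in [FN22]. Restricting each scale to its non-isolated points is closest to [KP26, Claim 4.2]. We obtain that restriction without nets, from Ore's observation [Ore62] that a graph with no isolated vertices is dominated by at most half of its vertices.

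## 2 Spanners with dilation $O(c)$

We first connect the pairs within a given distance $\delta$, and then let $\delta$ vary. Throughout, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^d$.

**Definition 2.1. (Bell)** The *bell* of $x\in\mathbb R^d$ is the set
$$A_x=\{(z,u)\in\mathbb R^d\times\mathbb R:\ 0<u<e^{-\pi\|z-x\|^2}\}.$$

Since $\int_{\mathbb R}e^{-\pi s^2}ds=1$, every bell has volume 1.

**Lemma 2.1.** *If $\|x-y\|=r$, then*
$$\tfrac1{\sqrt2}\,e^{-\pi r^2/2}\ \le\ \operatorname{vol}(A_x\cap A_y)\ \le\ e^{-\pi r^2/4}.$$

*Proof.* Choose coordinates so that $x$ and $y$ are $(\pm r/2,0,\dots,0)$. The height of $A_x\cap A_y$ above $z$ is $e^{-\pi(|z_1|+r/2)^2}\prod_{j\ge2}e^{-\pi z_j^2}$. Therefore
$$\operatorname{vol}(A_x\cap A_y)=\int_{\mathbb R}e^{-\pi(|s|+r/2)^2}\,ds .$$
Both bounds follow from $s^2+r^2/4\le(|s|+r/2)^2\le2s^2+r^2/2$. ∎

### 2.1 Spanners with two hops

**Lemma 2.2.** *Let $X\subset\mathbb R^d$ have $n$ points, let $c\ge1$, and let $\delta>0$. There is a random graph on $X$, with at most $3n^{1+1/c^2}$ edges in expectation, that has the following property. Each pair at distance at most $\delta$ is, with probability at least $1-1/e$, joined by a path with at most two edges and length at most $7c\delta$.*

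*Proof.* We may assume that $n\ge2$. Put $p=n^{-1/c^2}$, and rescale $X$ and $\delta$ so that $\pi c^2\delta^2=2\ln n$. By Lemma 2.1, the bells of two points overlap in volume at least $p/\sqrt2$ if their distance is at most $\delta$, and in volume at most $n^{-9/2}$ if their distance exceeds $3c\delta$.

Let $U=\bigcup_{x\in X}A_x$, and let $V=\operatorname{vol}(U)\ge1$. Draw $k=\lceil2V/p\rceil\le3V/p$ independent uniform samples from $U$. For each sample $\zeta$, form the cluster $\{x\in X:\zeta\in A_x\}$, and join one of its members, the *center*, to all the others. A cluster has expected size $n/V$, so the expected number of edges is at most $kn/V\le3n/p$.

Fix $x,y\in X$ with $\|x-y\|\le\delta$. Call $\zeta$ *good* if it lies in $A_x\cap A_y$, but in no bell $A_w$ with $w\in X$ and $\|x-w\|>3c\delta$. The good locations have volume at least
$$p/\sqrt2-n\cdot n^{-9/2}\ \ge\ p/2,$$
because $n^{-7/2}\le2^{-5/2}/n\le p/5$. Hence the probability that no sample is good is at most $(1-p/(2V))^k\le1/e$. The cluster of a good sample contains $x$ and $y$, and its center is within $3c\delta$ of $x$. The path from $x$ to $y$ through the center has length at most $3c\delta+(3c\delta+\delta)\le7c\delta$. ∎

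**Corollary 2.1.** *For $X,c,\delta$ as above, there is a graph on $X$ with $O(n^{1+1/c^2}\log n)$ edges in which every pair at distance at most $\delta$ is joined by a path with at most two edges and length at most $7c\delta$.*

*Proof.* Take the union of $\lceil\ln n\rceil$ independent copies of the random graph. If a pair at distance at most $\delta$ still has no such path, add it as an edge. Each pair is added with probability at most $1/n$, so the expected size is at most $3n^{1+1/c^2}\lceil\ln n\rceil+n/2$. Some outcome is no larger than this. ∎

**Theorem 2.1.** *For every $c\ge1$, every $n$-point Euclidean metric with spread $\Delta$ has a 2-hop $14c$-spanner with $O(n^{1+1/c^2}\log n\log\Delta)$ edges.*

*Proof.* Rescale so that the minimum distance is 1. Take the union of the graphs of Corollary 2.1 for $\delta=2^i$, where $0\le i\le\lceil\log_2\Delta\rceil$. For each pair $x,y$, one of these values satisfies $\|x-y\|\le\delta<2\|x-y\|$. ∎

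### 2.2 Arbitrary spread

The next step works in any metric space.

**Lemma 2.3.** *Let $(X,\rho)$ be an $n$-point metric, and let $t,\mu\ge1$. Suppose that for every $Y\subseteq X$ and $\delta>0$ there is a graph on $Y$, with at most $\mu|Y|$ edges, in which every pair at distance at most $\delta$ is joined by a path of length at most $t\delta$. Then $X$ has a $20t$-spanner with at most $2\mu n$ edges.*

*Proof.* Rescale so that the minimum distance is 1, and let $X_0=X$. For $i=0,1,2,\dots$, call two distinct points of $X_i$ *$i$-neighbors* if their distance is at most $4^i$. Let $Y_i$ be the set of points that have an $i$-neighbor. Add to the spanner $G$ the graph provided for $Y_i$ and $\delta=4^i$.

Next, split $Y_i$ into a maximal subset containing no two $i$-neighbors, and its complement. Every point in either part has an $i$-neighbor in the other part. Let $D_i$ be the larger part, breaking ties arbitrarily, and set $X_{i+1}=X_i\setminus D_i$.

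The sets $D_i$ are disjoint and $|Y_i|\le2|D_i|$. Hence $\sum_i|Y_i|\le2n$, and $G$ has at most $2\mu n$ edges.

To bound the dilation, we follow each point $x$ through the scales. Let $x_0=x$. Given $x_j\in X_j$, let $x_{j+1}=x_j$ if $x_j\notin D_j$, and otherwise let $x_{j+1}$ be a $j$-neighbor of $x_j$ in $X_{j+1}$. Step $j$ has length at most $4^j$ in $\rho$, and at most $t4^j$ in $\rho_G$. Summing over $j<i$ gives
$$\rho(x,x_i)\le4^i/3\qquad\text{and}\qquad\rho_G(x,x_i)\le t4^i/3 .$$
Given distinct $x,y\in X$, choose $i\geq1$ with $3\rho(x,y)\le4^i<12\rho(x,y)$. Then $\rho(x_i,y_i)\le4^i$, so $x_i$ and $y_i$ are equal or are $i$-neighbors. It follows that
$$\rho_G(x,y)\le t4^i\left(\tfrac13+1+\tfrac13\right)<20t\,\rho(x,y).\qquad∎$$

**Theorem 2.2.** *For every $c\ge1$, every $n$-point Euclidean metric has a $140c$-spanner with $O(n^{1+1/c^2}\log n)$ edges.*

*Proof.* By Corollary 2.1, applied to subsets of $X$, the hypothesis of Lemma 2.3 holds with $t=7c$ and $\mu=O(n^{1/c^2}\log n)$. ∎

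This completes the proof of the main theorem of [HIS13]. For $c=\sqrt{\log_2n}$ we have $n^{1/c^2}=2$. Theorems 2.1 and 2.2 then give dilation $O(\sqrt{\log n})$ with $O(n\log n\log\Delta)$ and $O(n\log n)$ edges, respectively.

## 3 Linear-size spanners with dilation $O(\sqrt{\log n})$

The factor $\log n$ comes from the repetitions in Corollary 2.1. A point with few neighbors needs few repetitions, while a point with many neighbors can share their cost. We arrange the sharing by choosing disjoint balls greedily, as in the Vitali covering lemma.

**Lemma 3.1.** *Let $X\subset\mathbb R^d$ have $n$ points, let $c\ge1$, and let $\delta>0$. There is a graph on $X$ with at most $5n^{1+1/c^2}$ edges in which every pair at distance at most $\delta$ is joined by a path of length at most $39c\delta$.*

*Proof.* Let $B(x)=\{y\in X:\|x-y\|\le\delta\}$, and let $b(x)=|B(x)|$. Scan the points in order of non-increasing $b(x)$. If $B(x)$ is disjoint from the balls of all earlier hubs, make $x$ a *hub* and set $h(x)=x$. Otherwise, let $h(x)$ be an earlier hub whose ball meets $B(x)$, and add the edge $\{x,h(x)\}$. In both cases,
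$$\|x-h(x)\|\le2\delta\qquad\text{and}\qquad b(h(x))\ge b(x).$$

For $1\le j\le n$, let $Z_j$ be the set of hubs $v$ with $b(v)\ge j$. The balls of the hubs are disjoint, so $\sum_j|Z_j|=\sum_{\text{hubs }v}b(v)\le n$. Independently for each $j$, add the random graph of Lemma 2.2 on $Z_j$, with $5\delta$ in place of $\delta$. This adds at most $3n^{1+1/c^2}$ edges in expectation.

Consider a pair with $\|x-y\|\le\delta$, named so that $b(x)\le b(y)$. The hubs $h(x)$ and $h(y)$ are within distance $5\delta$, and both belong to $Z_1,\dots,Z_{b(x)}$. Except with probability at most $e^{-b(x)}$, they are therefore equal or joined by a path of length at most $35c\delta$. In that case $x$ and $y$ are joined by a path of length at most $35c\delta+4\delta\le39c\delta$. Otherwise, add the edge $\{x,y\}$.

The expected number of these last edges is at most $\sum_xb(x)e^{-b(x)}\le n$. So the expected size of the graph is at most $n+3n^{1+1/c^2}+n\le5n^{1+1/c^2}$, and some outcome is no larger. ∎

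**Theorem 3.1.** *For every $c\ge1$, every $n$-point Euclidean metric has a $780c$-spanner with at most $10n^{1+1/c^2}$ edges. In particular, it has a spanner with dilation $780\sqrt{\log_2n}$ and at most $20n$ edges.*

*Proof.* By Lemma 3.1, the hypothesis of Lemma 2.3 holds with $t=39c$ and $\mu=5n^{1/c^2}$. ∎

## 4 A lower bound for two hops

The exponent $1/c^2$ in Theorem 2.1 is optimal up to a constant factor [HIS13]. The proofs in [HIS13, KP26] rely on the isoperimetric estimates of [MNP07]. We use the same point set, and instead count how many pairs one edge can serve.

**Theorem 4.1.** *Let $c\ge1$, $d\ge1$, and $n=2^d$. Every 2-hop $c$-spanner $G=(\{0,1\}^d,E)$ for the Euclidean metric satisfies $|E|\ge n^{1+1/(16c^2)}/8$.*

*Proof.* Let $r=\lfloor d/(16c^2)\rfloor$. It suffices to show that $|E|\ge2^rn/4$. For $r=0$ this holds because $G$ is connected, so assume that $r\ge1$.

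There are $\frac n2\binom dr$ pairs $\{x,y\}$ that differ in exactly $r$ coordinates. For each of them, choose a path $x,w,y$ of length at most $c\sqrt r$, taking $w=y$ if the path is a single edge. Name the endpoints so that $\|y-w\|\le\|x-w\|$, and charge the pair to the oriented edge $(x,w)$.

Fix an oriented edge $(x,w)$ that receives a charge, and let $D$ be the set of coordinates in which $x$ and $w$ differ. Then $|D|=\|x-w\|^2\le c^2r\le d/16$. A pair charged to $(x,w)$ is determined by the set $F$ of the $r$ coordinates in which $y$ differs from $x$. Since
$$|D|+r-2|D\cap F|=\|y-w\|^2\le|D|,$$
we have $|D\cap F|\ge r/2$.

In a uniformly random sequence of $r$ distinct coordinates, any $\lceil r/2\rceil$ specified terms all lie in $D$ with probability at most $16^{-r/2}$. There are at most $2^r$ ways to specify the terms. So at most $2^{-r}\binom dr$ pairs are charged to $(x,w)$. Summing over the oriented edges gives
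$$2|E|\cdot2^{-r}\binom dr\ \ge\ \frac n2\binom dr,$$
as required. ∎
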